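# Exact Recovery for a Fixed Support via Constrained Matching Pursuit: Necessary and Sufficient Conditions and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery on a given support by orthogonal matching pursuit is governed by Tropp's exact recovery condition, which takes one matrix inversion to check. For constrained matching pursuit, exact conditions have been available only for supports of size at most three. This paper treats supports of any size $K$, for noiseless measurements and matrices with unit columns. On $\mathbb R^N$ we give a necessary and sufficient condition that covers the borderline case where Tropp's condition is not necessary. On every product of lines and half-lines we characterize the recovery of all vectors whose support is contained in a given set. The main result is a dichotomy for the constraint sets $\mathbb I^N$, where $\mathbb I\ne\{0\}$ is a closed interval containing zero: exact recovery for a fixed support is decidable in polynomial time if $\mathbb I=\mathbb R$, and is coNP-hard for every other $\mathbb I$. On the nonnegative orthant, recovery always holds when the restricted isometry constant of order $K+1$ is below $1/\sqrt{K+1}$, and deciding it is coNP-complete once this bound is relaxed by any fixed factor. We also prove, with no complexity assumption, that an exact condition on the orthant written as a linear system in the inner products of an outside column with the support columns can require $2^{\Omega(K/\log K)}$ inequalities, even with auxiliary variables.

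## 1 Introduction

Greedy algorithms recover a sparse vector $z$ from $y=Az$ by enlarging a support estimate one index at a time. The basic question about such an algorithm is whether it finds every vector with a given support $\mathcal S$ without selecting a wrong index. For orthogonal matching pursuit (OMP), the standard answer is the exact recovery condition of Tropp [16]; see also [4, Proposition 3.5]:
$$\max_{j\notin\mathcal S}\|A_{\bullet\mathcal S}^{\dagger}A_{\bullet j}\|_1<1.\tag{1.1}$$
It replaces a statement about all signals and all runs by a simple test on the matrix.

Many signals obey sign or bound constraints. Coherence conditions that suffice for nonnegative greedy recovery appear in [2, 12], and a one-sided variant of (1.1) is used for the nonnegative lasso in [9]. Shen and Mousavi [13] introduced constrained matching pursuit for general constraint sets, singled out the coordinate projection (CP) admissible sets, and sought exact conditions for a fixed support. On the nonnegative orthant they found them for supports of size two and three. For larger supports they gave a sufficient condition, checked by exponentially many linear programs, and left the exact condition open. They also showed by an example that (1.1) is not necessary, even on $\mathbb R^N$, for recovering all vectors whose support equals $\mathcal S$.

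This paper studies these questions for supports of arbitrary size. We first determine exactly when (1.1) can fail without harming recovery on $\mathbb R^N$ (Theorem 3.1). We then characterize, on every product of lines and half-lines, the recovery of all vectors with support contained in $\mathcal S$ (Theorem 4.1). On the orthant, the condition is that $A_{\bullet\mathcal S}$ has full column rank and
$$\|(A_{\bullet\mathcal T}^{\dagger}A_{\bullet j})_+\|_1<1\qquad\text{for all }\mathcal T\subseteq\mathcal S,\ j\notin\mathcal T .$$

Unlike (1.1), this condition ranges over all subsets of $\mathcal S$. Our main results show that it has no efficient substitute.

- Deciding exact recovery on the orthant is coNP-complete, already just above the restricted isometry bound that guarantees recovery (Theorem 5.1).
- For some nearly orthonormal support columns, every exact linear description of the admissible outside columns has size $2^{\Omega(K/\log K)}$ (Theorem 5.2).
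- The problem is coNP-hard on $\mathbb I^N$ for every closed interval $\mathbb I\ni0$ other than $\{0\}$ and $\mathbb R$, even if the left side of (1.1) is arbitrarily small. When zero is an endpoint of $\mathbb I$, it stays hard if success or failure is promised to occur by a factor polynomial in $K$ (Theorem 6.1).

The known hardness results for the restricted isometry and null space properties [1, 15] concern all supports of a given size. Here the support is given, and a single column lies outside it. Two recent results concern related algorithms. Kosachev [10] proved that correctness of a coordinate elimination rule on the simplex is coNP-complete. Disser and Mosis [3] proved that following Wolfe's method is PSPACE-hard and that the Lawson–Hanson algorithm can take exponentially many steps. Those methods delete indices. Constrained matching pursuit never does, so its runs are short, and the difficulty comes from the choice of the signal. To steer a run through a prescribed index set we use amplitudes of very different sizes, an idea used for unconstrained greedy algorithms in [14].

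Section 2 describes the algorithm. Sections 3 and 4 derive the recovery conditions. Section 5 proves the lower bounds on the orthant, Section 6 proves the dichotomy, and Section 7 concludes.

*Notation.* Throughout, $A\in\mathbb R^{m\times N}$ has unit columns $A_{\bullet j}$, and $\mathcal S$ is a nonempty proper subset of $\{1,\dots,N\}$ of size $K$. The submatrix with columns in $\mathcal T$ is $A_{\bullet\mathcal T}$, its pseudoinverse is $A_{\bullet\mathcal T}^\dagger$, and $M:=A_{\bullet\mathcal S}^TA_{\bullet\mathcal S}$. The indicator vector of $\mathcal T$ is $\mathbf 1_{\mathcal T}$. We write $s_\pm:=\max(\pm s,0)$, entrywise for vectors, and set $\operatorname{sgn}(0)=0$. The restricted isometry constant $\delta_{K+1}(A)$ is the maximum of $\|A_{\bullet\mathcal T}^TA_{\bullet\mathcal T}-I\|_2$ over $|\mathcal T|\le K+1$. For a graph $G$, $\alpha(G)$ is the largest size of a stable set, and $\alpha(G,\omega)$ is the largest weight of a stable set under vertex weights $\omega\ge0$. Matrices in decision problems are rational.

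## 2 Constrained Matching Pursuit on Boxes: Algorithm and Preliminary Results

Let $\mathcal P=\mathbb I_1\times\dots\times\mathbb I_N$, where each $\mathbb I_j\neq\{0\}$ is a closed, possibly unbounded, interval containing zero. Constrained matching pursuit [13] starts from $x^0=0$ and $\mathcal J_0=\emptyset$, and repeats two steps.

1. Choose $j_{k+1}$ to minimize $\min\{\|y-A(x^k+t\mathbf e_j)\|_2^2: x^k+t\mathbf e_j\in\mathcal P\}$ over $j$, and set $\mathcal J_{k+1}=\mathcal J_k\cup\{j_{k+1}\}$.
2. Choose $x^{k+1}$ to minimize $\|y-Ax\|_2^2$ over $x\in\mathcal P$ with $\operatorname{supp}(x)\subseteq\mathcal J_{k+1}$.

Ties may be broken arbitrarily, so one input can have several runs.

**Definition 2.1.** A nonzero $z\in\mathcal P$ is *recovered* if every run with $y=Az$ reaches $\mathcal J_k=\operatorname{supp}(z)$ for some $k$, and $z$ is then the unique minimizer in Step 2. *Exact recovery for $\mathcal S$* holds if every $z\in\mathcal P$ with $\operatorname{supp}(z)=\mathcal S$ is recovered. *Hereditary recovery for $\mathcal S$* holds if every nonzero $z\in\mathcal P$ with $\operatorname{supp}(z)\subseteq\mathcal S$ is recovered.

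Exact recovery is the notion of exact vector recovery for a fixed support in [13]. It requires $A_{\bullet\mathcal S}$ to have full column rank, since otherwise uniqueness fails whenever each $z_i$, $i\in\mathcal S$, is interior to $\mathbb I_i$.

Let $z\in\mathcal P$ have support $\mathcal T$, where $A_{\bullet\mathcal T}$ has full column rank. For $\mathcal J\subsetneq\mathcal T$, let $x^{\mathcal J}$ be the minimizer in Step 2 for the index set $\mathcal J$. It is unique and depends continuously on $y$. Define
$$\varphi_j(s):=\Big(\max_{t\in\mathbb I_j}\,(2st-t^2)\Big)^{1/2},$$
$$d:=z-x^{\mathcal J},\qquad w:=A^TAd,\qquad W:=\max_{i\in\mathcal T\setminus\mathcal J}\varphi_i(w_i).$$
We have $\varphi_j(s)\le|s|$, with equality for $s\in\mathbb I_j$. If $\mathbb I_j\subseteq\mathbb R_+$, then $\varphi_j(s)\le s_+$, with equality when $\mathbb I_j=\mathbb R_+$. An *internal run* is a run in which the choice in Step 1 is restricted to $\mathcal T$. The next lemma specializes results of [13, Sections 3 and 4].

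**Lemma 2.1.** *In this setting the following hold.*

(i) *For $i\in\mathcal J$ and $t\in\mathbb I_i$, we have $w_i(t-x^{\mathcal J}_i)\le0$. In particular, $w_id_i\le0$.*

(ii) *In Step 1, an index in $\mathcal J$ gives no decrease, and an index $j\notin\mathcal J$ gives the decrease $\varphi_j(w_j)^2$. Moreover, $W>0$.*

(iii) *The vector $z$ is recovered if and only if*
$$\max_{j\notin\mathcal T}\varphi_j(w_j)<W\tag{2.1}$$
*for every $\mathcal J\subsetneq\mathcal T$ reached by an internal run.*

*Proof.* Statement (i) is the optimality condition for $x^{\mathcal J}$. A step $t\mathbf e_j$ decreases the squared residual by $2tw_j-t^2$, which gives the first part of (ii). Since $0<\|Ad\|_2^2=\sum_{i\in\mathcal T}w_id_i$, statement (i) yields an $i\in\mathcal T\setminus\mathcal J$ with $w_iz_i>0$. Taking $t$ to be a small positive multiple of $z_i$ shows that $W>0$.

If (2.1) always holds, then every run agrees with an internal run and adds a new index of $\mathcal T$ at each step until it reaches $\mathcal T$. Otherwise, follow an internal run up to its first violation of (2.1). So far it is also an ordinary run, and it may now select an index outside $\mathcal T$. ∎

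When $A_{\bullet\mathcal S}$ has full column rank, define the *recovery ratio*
$$\Lambda(A,\mathcal S):=\sup\ \max_{j\notin\mathcal S}\frac{\varphi_j(w_j)}{W},$$
where the supremum is over all $z\in\mathcal P$ with support $\mathcal S$ and all $\mathcal J\subsetneq\mathcal S$ reached by an internal run. Exact recovery for $\mathcal S$ holds if $\Lambda<1$ and fails if $\Lambda>1$.

We specify our hard instances through their Gram matrices.

**Lemma 2.2.** *Let $M\in\mathbb R^{K\times K}$ be symmetric with unit diagonal, let $c\in\mathbb R^K$, and suppose that $\delta:=\|M-I\|_2+\|Mc\|_2<1$. Then there is a matrix $A$ with $N=K+1$ columns such that*
$$A^TA=\begin{bmatrix}M&Mc\\ c^TM&1\end{bmatrix},\qquad \delta_{K+1}(A)\le\delta .$$
*For $\mathcal S=\{1,\dots,K\}$ it satisfies $A_{\bullet\mathcal S}^\dagger A_{\bullet N}=c$. If $M$ and $c$ are rational, a rational such $A$ can be computed in polynomial time.*

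*Proof.* The displayed matrix is within $\delta$ of $I$, so it is positive definite. Gaussian elimination writes it as $\sum_i\lambda_iu_iu_i^T$ with $\lambda_i>0$. In the rational case, write $\lambda_i=P/Q=PQ/Q^2$ and expand the integer $PQ$ in binary. Each power of two is a square or a sum of two squares. Hence $\lambda_i=\sum_k r_{ik}^2$ with polynomially many rationals $r_{ik}$. Take the vectors $r_{ik}u_i^T$ as the rows of $A$. ∎

Repeating the last column makes $N>m$ without affecting recovery for $\mathcal S$. Our hardness results therefore also hold for underdetermined systems, with the isometry bounds imposed on each submatrix $A_{\bullet\mathcal S\cup\{j\}}$.

## 3 Exact Recovery on $\mathbb R^N$ for a Fixed Support: The Borderline Case

The following theorem identifies all exceptions to the necessity of (1.1).

**Theorem 3.1.** *Let $\mathcal P=\mathbb R^N$. Exact recovery for $\mathcal S$ holds if and only if $A_{\bullet\mathcal S}$ has full column rank and, for each $j\notin\mathcal S$, the vector $c=A_{\bullet\mathcal S}^\dagger A_{\bullet j}$ satisfies one of the following conditions:*

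(i) $\|c\|_1<1$;

(ii) *$\|c\|_1=1$, and some row of $M^{-1}$ vanishes outside $\operatorname{supp}(c)$ and is orthogonal to $\operatorname{sgn}(c)$.*

*Proof.* At every step we have $w_{\mathcal J}=0$, $d_{\mathcal S}=M^{-1}w_{\mathcal S}$, $W=\|w_{\mathcal S}\|_\infty$ and $w_j=c^Tw_{\mathcal S}$. Let
$$\mathcal F:=\{u\in[-1,1]^{\mathcal S}: u_l=\operatorname{sgn}(c_l)\text{ for all }l\in\operatorname{supp}(c)\},\qquad \mathcal H_i:=\{u:(M^{-1}u)_i=0\}.$$
The $i$th row of $M^{-1}$ has the property in (ii) exactly when $\mathcal F\subseteq\mathcal H_i$.

"Only if". At the first step, $w_{\mathcal S}=Mz_{\mathcal S}$ can be any vector outside the hyperplanes $\mathcal H_i$. Hence every $u$ with $|c^Tu|\ge\|u\|_\infty$ lies in their union. If $\|c\|_1>1$, such vectors fill a neighborhood of $\operatorname{sgn}(c)$, which is impossible. If $\|c\|_1=1$, they include all of $\mathcal F$. A convex set covered by finitely many hyperplanes lies in one of them, so (ii) holds.

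"If". Suppose that $|c^Tw_{\mathcal S}|\ge\|w_{\mathcal S}\|_\infty>0$ for some $z$ with support $\mathcal S$ and some $\mathcal J\subsetneq\mathcal S$. Then (i) fails, so (ii) holds for some row $i$, and $w_{\mathcal S}$ is a nonzero multiple of a vector in $\mathcal F$. Thus $d_i=0$. Since $(M^{-1})_{ii}>0$, we have $i\in\operatorname{supp}(c)$, and so $w_i\ne0$. It follows that $i\notin\mathcal J$ and $d_i=z_i\neq0$, a contradiction. ∎

**Example 3.1.** In the counterexample of [13], $M^{-1}=\frac34(I+\mathbf 1\mathbf 1^T)$ and $c=(\frac38,\frac38,-\frac14)^T$. The third row of $M^{-1}$ is orthogonal to $(1,1,-1)^T$, so condition (ii) applies.

## 4 Necessary and Sufficient Conditions on CP Admissible Cones

In this section each $\mathbb I_i$ is $\mathbb R$ or $\mathbb R_+$. Up to sign changes and deletion of zero coordinates, these products are all the closed, convex, CP admissible cones [13, Section 4]. If $A_{\bullet\mathcal T}$ has full column rank and $j\notin\mathcal T$, define
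$$\mathcal D_{\mathcal T}:=\prod_{i\in\mathcal T}\big(\mathbb I_i\cap[-1,1]\big),\qquad \rho(\mathcal T,j):=\max_{s\in\mathcal D_{\mathcal T}}\varphi_j\big(s^TA_{\bullet\mathcal T}^\dagger A_{\bullet j}\big),$$
with $\rho(\emptyset,j):=0$. This number equals $\|A_{\bullet\mathcal T}^\dagger A_{\bullet j}\|_1$ on $\mathbb R^N$ and $\|(A_{\bullet\mathcal T}^\dagger A_{\bullet j})_+\|_1$ on $\mathbb R^N_+$.

**Lemma 4.1.** *Let $z\in\mathcal P$ have support $\mathcal T$, where $A_{\bullet\mathcal T}$ has full column rank. For every $\mathcal J\subsetneq\mathcal T$ and $j\notin\mathcal T$,*
$$\varphi_j(w_j)\le W\cdot\max_{\mathcal T'\subseteq\mathcal T}\rho(\mathcal T',j).$$

*Proof.* Scale $z$ so that $W=1$, and denote the maximum by $\rho^*$. Partition $\mathcal T$ into the set $\mathcal T_1$ of indices with $\mathbb I_i=\mathbb R$, the set $\mathcal T_+$ of other indices with $x^{\mathcal J}_i>0$, and the remaining set $\mathcal T_0$. For $\mathcal T_1\cup\mathcal T_+\subseteq\mathcal T'\subseteq\mathcal T$, let $\Pi(\mathcal T')$ consist of all $h$ supported in $\mathcal T'$ such that $u=A^TAh$ satisfies
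$$|u_i|\le1\ \ (i\in\mathcal T_1),\qquad u_i=0\ \ (i\in\mathcal T_+),\qquad u_i\le1,\ h_i\ge0\ \ (i\in\mathcal T_0\cap\mathcal T').$$
This set contains zero, and it is compact because $\|Ah\|_2^2=u^Th\le\|h\|_1$ on it. By Lemma 2.1, $d\in\Pi(\mathcal T)$. It therefore suffices to show that $\sigma u_j\le\rho^*$ on $\Pi(\mathcal T')$ for each $\sigma\in\mathbb I_j\cap\{-1,1\}$.

We use induction on $|\mathcal T'|$, the empty set being trivial. Let $h$ maximize $\sigma u_j$ on $\Pi(\mathcal T')$. If $h_i=0$ for some $i\in\mathcal T_0\cap\mathcal T'$, then $h\in\Pi(\mathcal T'\setminus\{i\})$ and the induction hypothesis applies.

Otherwise the constraints $h_i\ge0$ are inactive, and by convexity deleting them does not change the maximum. We may then use $u_{\mathcal T'}$ as the variable, with $u_j=u_{\mathcal T'}^TA_{\bullet\mathcal T'}^\dagger A_{\bullet j}$. A linear function bounded above on the remaining product of intervals attains its maximum at a point with $u_i=1$ for all $i\in\mathcal T_0\cap\mathcal T'$. This point lies in $\mathcal D_{\mathcal T'}$, so the maximum is at most $\rho(\mathcal T',j)$. ∎

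Call $\mathcal S$ *regular* if $A_{\bullet\mathcal S}$ has full column rank and $\rho(\mathcal T,i)<1$ for all $\mathcal T\subsetneq\mathcal S$ and $i\in\mathcal S\setminus\mathcal T$. For regular supports the preceding bound is sharp.

**Lemma 4.2.** *Let $\mathcal S$ be regular and $j\notin\mathcal S$. Then $\Lambda(A,\mathcal S)\ge\rho(\mathcal T,j)$ for every $\mathcal T\subseteq\mathcal S$. Moreover, exact recovery for $\mathcal S$ fails if $\rho(\mathcal S,j)\ge1$.*

*Proof.* Assume that $\rho(\mathcal T,j)>0$, and let $s$ be a vertex of $\mathcal D_{\mathcal T}$ attaining it. Then $s\ne0$ has entries in $\{0,\pm1\}$. Set $\mathcal R:=\mathcal T\setminus\operatorname{supp}(s)$ and $\Theta:=(M_{\mathcal T\mathcal T})^{-1}$, and let $h$ be $\Theta s$ extended by zeros. For $i\in\operatorname{supp}(s)$ and $\mathcal T'=\mathcal T\setminus\{i\}$, block inversion gives
$$s_ih_i=\Theta_{ii}\big(1-s_i\,s_{\mathcal T'}^TA_{\bullet\mathcal T'}^\dagger A_{\bullet i}\big)\ge\Theta_{ii}\big(1-\rho(\mathcal T',i)\big)>0 .$$
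Hence, for small $\tau>0$, the vector
$$z(\tau):=\mathbf 1_{\mathcal R}+\tau h+\tau^2\mathbf 1_{\mathcal S\setminus\mathcal T}$$
lies in $\mathcal P$ and has support $\mathcal S$.

Apply Lemma 4.1 to $z(0)=\mathbf 1_{\mathcal R}$. By regularity, for each $\mathcal J\subsetneq\mathcal R$ the best index of $\mathcal R\setminus\mathcal J$ is strictly better than every index of $\mathcal S\setminus\mathcal R$. These finitely many strict inequalities persist for small $\tau$. Thus every internal run for $z(\tau)$ reaches $\mathcal J=\mathcal R$; this is trivial if $\mathcal R=\emptyset$.

Since $A_{\bullet\mathcal R}^TAh=0$, the unconstrained least squares solution on $\mathcal R$ is $\mathbf 1_{\mathcal R}+O(\tau^2)$. It is feasible, so it equals $x^{\mathcal R}$, and
$$w=\tau A^TAh+O(\tau^2).$$
The $i$th entry of $A^TAh$ is $s_i$ for $i\in\mathcal T$ and $s^TA_{\bullet\mathcal T}^\dagger A_{\bullet i}$ otherwise. Using regularity again, we obtain $W=\tau+O(\tau^2)$ and $\varphi_j(w_j)=\tau\rho(\mathcal T,j)+O(\tau^2)$. Letting $\tau\downarrow0$ proves the first claim. If $\mathcal T=\mathcal S$, all the $O(\tau^2)$ terms vanish, so (2.1) fails when $\rho(\mathcal S,j)\ge1$. ∎

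**Theorem 4.1.** *Let $\mathcal P$ be a product of copies of $\mathbb R$ and $\mathbb R_+$.*

(i) *Hereditary recovery for $\mathcal S$ holds if and only if $A_{\bullet\mathcal S}$ has full column rank and*
$$\rho(\mathcal T,j)<1\qquad\text{for all }\mathcal T\subseteq\mathcal S,\ j\notin\mathcal T.\tag{4.1}$$

(ii) *If $\mathcal S$ is regular, then $\Lambda(A,\mathcal S)=\max\{\rho(\mathcal T,j):\mathcal T\subseteq\mathcal S,\ j\notin\mathcal S\}$.*

*Proof.* Statement (ii) combines Lemmas 4.1 and 4.2. The "if" part of (i) follows from Lemmas 4.1 and 2.1. For the "only if" part, we know that full column rank is necessary. Suppose that (4.1) fails, and choose a minimal violating set $\mathcal T$. Then $\mathcal T$ is regular. By Lemma 4.2 with $\mathcal T$ in place of $\mathcal S$, some vector with support $\mathcal T$ is not recovered. ∎

Condition $(\mathbf H)$ of [13] requires (2.1) for all nonzero $K$-sparse $z\in\mathcal P$ and all $\mathcal J\subsetneq\operatorname{supp}(z)$, whether or not a run reaches $\mathcal J$. Its necessity was shown there for $K=2$ on $\mathbb R^N$ and $\mathbb R^N_+$. Theorem 4.1(i) and Lemma 4.1 give it for every $K$.

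**Corollary 4.1.** *Let $\mathcal P$ be a product of copies of $\mathbb R$ and $\mathbb R_+$, and let $K<N$. If every nonzero $K$-sparse vector in $\mathcal P$ is recovered, then condition $(\mathbf H)$ holds.*

## 5 Complexity of Exact Recovery on the Nonnegative Orthant

Throughout this section, $\mathcal P=\mathbb R^N_+$.

### 5.1 Construction of Nearly Orthonormal Matrices from Graphs

Let $G$ be a graph with vertex set $\mathcal V$ of size $n$, and let $B$ be the identity minus its adjacency matrix. For $\mathcal X\subseteq\mathcal V$, the entry $(B\mathbf 1_{\mathcal X})_v$ equals one if $v$ is an isolated vertex of the subgraph induced by $\mathcal X$, and it is nonpositive otherwise. Hence, for $\omega\ge0$,
$$\max_{\mathcal X\subseteq\mathcal V}\ \omega^T(B\mathbf 1_{\mathcal X})_+=\alpha(G,\omega).\tag{5.1}$$

Let $\mathcal S$ be the disjoint union of $\mathcal V$, a copy $\mathcal V'=\{v':v\in\mathcal V\}$, and a set $\mathcal L$ of size $p\ge4$, so that $K=2n+p$. For $0<\varepsilon\le1/(16n^4)$ and $\omega\in[0,2]^n$, set
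$$M=\begin{bmatrix}I&-\varepsilon B&0\\-\varepsilon B&I&0\\0&0&I\end{bmatrix},\qquad c=\begin{bmatrix}0\\-\varepsilon\omega\\ \frac{1-\varepsilon^2}{p}\mathbf 1\end{bmatrix}.\tag{5.2}$$
The block $\mathcal L$ brings the outside column close to being selected, and the graph decides whether it is selected.

The $1$-, $2$- and $\infty$-norms of $M-I$ are at most $\varepsilon n$, and $\|Mc\|_2\le p^{-1/2}+3\varepsilon n$. Lemma 2.2 therefore gives a matrix $A$ with $N=K+1$ and
$$\delta_{K+1}(A)\le p^{-1/2}+4\varepsilon n<1.\tag{5.3}$$

**Proposition 5.1.** *If $\alpha(G,\omega)<1-4\varepsilon n^3$, then hereditary recovery for $\mathcal S$ holds. If $\alpha(G,\omega)>1+4\varepsilon n^3$, then exact recovery for $\mathcal S$ fails.*

*Proof.* For $\mathcal T\subsetneq\mathcal S$ and $i\in\mathcal S\setminus\mathcal T$, we have $\|A_{\bullet\mathcal T}^\dagger A_{\bullet i}\|_1\le\varepsilon n/(1-\varepsilon n)<1$. Thus $\mathcal S$ is regular, and by Theorem 4.1 it suffices to prove
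$$\big|\Lambda(A,\mathcal S)-1-\varepsilon^2(\alpha(G,\omega)-1)\big|\le4\varepsilon^3n^3.\tag{5.4}$$

For $\mathcal U\subseteq\mathcal T\subseteq\mathcal S$, let $h\in\mathbb R^{\mathcal S}$ be $(M_{\mathcal T\mathcal T})^{-1}\mathbf 1_{\mathcal U}$ extended by zeros, and put $u=Mh$. Then $\mathbf 1_{\mathcal U}^TA_{\bullet\mathcal T}^\dagger A_{\bullet N}=h^TMc=c^Tu$. Hence $\Lambda$ is the maximum, over such pairs $(\mathcal U,\mathcal T)$, of
$$c^Tu=(1-\varepsilon^2)\frac{|\mathcal U\cap\mathcal L|}{p}-\varepsilon\sum_{v\in\mathcal V}\omega_vu_{v'} .$$

Let $\mathcal X=\mathcal U\cap\mathcal V$. The Neumann series gives $\|h-\mathbf 1_{\mathcal U}\|_\infty\le2\varepsilon n$. If $v'\in\mathcal T$, then $u_{v'}\in\{0,1\}$. If $v'\notin\mathcal T$, then $u_{v'}=-\varepsilon(Bh_{\mathcal V})_v$, so that
$$|u_{v'}+\varepsilon(B\mathbf 1_{\mathcal X})_v|\le2\varepsilon^2n^2.\tag{5.5}$$
In both cases $-u_{v'}\le\varepsilon((B\mathbf 1_{\mathcal X})_v)_++2\varepsilon^2n^2$. Since $\|\omega\|_1\le2n$, (5.1) gives the upper bound on $\Lambda$ in (5.4).

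For the lower bound, let $\mathcal X$ be a stable set of maximum weight. Take $\mathcal U=\mathcal X\cup\mathcal L$ and $\mathcal T=\mathcal U\cup\{v':v\notin\mathcal X\}$. Then $u_{v'}=0$ for $v\notin\mathcal X$, while (5.5) gives $-u_{v'}\ge\varepsilon-2\varepsilon^2n^2$ for $v\in\mathcal X$. This proves (5.4). ∎

### 5.2 Hardness at the Restricted Isometry Threshold

Statement (i) below is the nonnegative counterpart of Mo's bound for OMP [11]. Statement (ii) shows that the decision problem becomes intractable just above it.

**Theorem 5.1.** *Let $\mathcal P=\mathbb R^N_+$.*

(i) *If $\delta_{K+1}(A)<1/\sqrt{K+1}$, then hereditary recovery holds for every $\mathcal S$ of size $K$.*

(ii) *Given $A$ and $\mathcal S$, deciding exact recovery for $\mathcal S$ is coNP-complete. For every fixed $\eta\in(0,1)$, it remains so under the restrictions $N=K+1$ and $\delta_{K+1}(A)\le(1+\eta)/\sqrt{K+1}$. The same holds for hereditary recovery.*

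*Proof.* (i) Let $\delta=\delta_{K+1}(A)$, $\mathcal T\subseteq\mathcal S$, $j\notin\mathcal T$ and $c=A_{\bullet\mathcal T}^\dagger A_{\bullet j}$. Let $\Gamma$ be the Gram matrix of the columns in $\mathcal T\cup\{j\}$, and let $v=(-c,1)$. Since $\Gamma v$ vanishes on $\mathcal T$,
$$\|c\|_2^2\le\|(\Gamma-I)v\|_2^2\le\delta^2(1+\|c\|_2^2).$$
Thus $\|c\|_2^2<1/K$ and $\|c\|_1<1$, so Theorem 4.1 applies.

(ii) We first show membership in coNP. The rank of $A_{\bullet\mathcal S}$ can be checked directly, so assume that it is full. A pair $(\mathcal T,j)$ violating (4.1) certifies the failure of hereditary recovery.

To certify the failure of exact recovery, give distinct indices $j_1,\dots,j_k\in\mathcal S$ with $k<K$, an index $j_{k+1}\notin\mathcal S$, and sets $\mathcal R_l\subseteq\mathcal J_l=\{j_1,\dots,j_l\}$ for $0\le l\le k$. For $z$ supported in $\mathcal S$, let $x^l$ be the unconstrained least squares solution supported in $\mathcal R_l$, and let $w^l=A^TA(z-x^l)$. Both are linear in $z$, with coefficients computable in polynomial time. Consider the linear system
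$$z_{\mathcal S}\ge\mathbf 1,\qquad x^l\ge0,\qquad w^l_{\mathcal J_l}\le0,\qquad w^l_{j_{l+1}}\ge w^l_i\quad(1\le i\le N,\ 0\le l\le k).$$
The second and third conditions imply that $x^l=x^{\mathcal J_l}$. The last makes $j_{l+1}$ an optimal selection. Thus a solution gives a failing run. Conversely, a failing run gives a solution after scaling $z$, with $\mathcal R_l=\operatorname{supp}(x^l)$. Feasibility of the system is decidable in polynomial time.

For hardness, we reduce from the NP-complete question whether $\alpha(G)\ge k$, where $1\le k\le n$ [5]. In (5.2) take
$$\omega=\frac{2}{2k-1}\mathbf 1,\qquad p=\lceil4n/\eta\rceil,\qquad\varepsilon=\frac1{16n^4p(K+1)} .$$
Then $\alpha(G,\omega)-1=(2\alpha(G)-2k+1)/(2k-1)$, whose absolute value exceeds $1/(2n)>4\varepsilon n^3$. By Proposition 5.1, both kinds of recovery hold if $\alpha(G)<k$, and both fail otherwise. Finally, (5.3) gives
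$$\sqrt{K+1}\,\delta_{K+1}(A)\le\sqrt{1+3n/p}+\frac1{4p}\le1+\eta .\qquad ∎$$

**Remark 5.1.** Unless NP = coNP, exact recovery on the orthant does not always have a certificate that is verifiable in polynomial time. Taking $p=4$ gives $K=2n+4$. Hence, under the exponential time hypothesis [8], no algorithm decides it in time $2^{o(K)}$ times a polynomial in the input size.

### 5.3 An Unconditional Lower Bound for Linear Recovery Conditions

Fix the support columns, and let $g=A_{\bullet\mathcal S}^TA_{\bullet j}$. Tropp's condition for the column $j$ is a system of $2K+1$ linear inequalities in $g$ and an auxiliary vector $\xi$, namely $-\xi\le M^{-1}g\le\xi$ and $\mathbf 1^T\xi<1$. On the orthant, (4.1) imposes at most $3^K$ linear inequalities on $g$. We show that auxiliary variables cannot reduce this number much.

Recall that the *nonnegative rank* $\operatorname{rk}_+(Z)$ is the least inner dimension of a factorization of $Z$ into two nonnegative matrices. We use two published results.

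- The least number of inequalities in an extended formulation of a polytope of positive dimension equals the nonnegative rank of its facet-vertex slack matrix [17].
- For infinitely many $n$, there is an $n$-vertex graph whose stable set polytope requires $2^{\Omega(n/\log n)}$ inequalities in every extended formulation [6].

**Theorem 5.2.** *There is a constant $c_0>0$ such that, for infinitely many $K$ and every $\eta>0$, some $F\in\mathbb R^{(K+1)\times K}$ with unit columns and $\|F^TF-I\|_2\le\eta$ has the following property.*

*Consider a system of $r$ strict or weak linear inequalities in $g\in\mathbb R^K$ and any number of auxiliary variables. Suppose that, for each unit vector $v$, the system is solvable at $g=F^Tv$ if and only if $[F\ v]$ achieves exact recovery on $\mathbb R^{K+1}_+$ for $\mathcal S=\{1,\dots,K\}$. Then $r\ge2^{c_0K/\log K}$. The same holds for hereditary recovery.*

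*Proof.* Take a graph $G$ from [6]. Its stable set polytope is full-dimensional and down-closed in $\mathbb R^n_+$. Its facets are therefore the $n$ nonnegativity constraints and inequalities $(\omega^f)^Tx\le1$, where $\omega^f\in[0,1]^n$ and $\alpha(G,\omega^f)=1$. For $0\le\sigma<1$, define a matrix indexed by these facets $f$ and the stable sets $\mathcal X$:
$$Z^\sigma_{f,\mathcal X}:=1+\sigma-(1-\sigma)(\omega^f)^T\mathbf 1_{\mathcal X}.$$
The slack matrix consists of $Z^0$ and $n$ further rows, so $\operatorname{rk}_+(Z^0)\ge2^{\Omega(n/\log n)}$.

The matrices of nonnegative rank at most a given number form a closed set. Indeed, normalizing the columns of the first factor to sum to one bounds the second factor, and compactness applies. Hence $\operatorname{rk}_+(Z^\sigma)\ge\operatorname{rk}_+(Z^0)$ for all small $\sigma$. Choose $\varepsilon\le\min\{1/(16n^4),\eta/n\}$ so small that this holds for $\sigma=5\varepsilon n^3$. Let $F$ have the Gram matrix $M$ in (5.2), with $p=4$.

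For $\omega\in[0,2]^n$, the vector $g=Mc$ is an affine function of $\omega$. It equals $F^Tv$ for a unit vector $v$, because (5.3) implies $c^TMc<1$. Substitute it into the given system and add the constraints $0\le\omega\le2$. This gives $r+2n$ inequalities. By Proposition 5.1, they are solvable at each point $\omega=(1-\sigma)\omega^f$, and all their solutions satisfy
$$1+\sigma-\omega^T\mathbf 1_{\mathcal X}\ge0\qquad\text{for every stable set }\mathcal X.\tag{5.6}$$

Since the system has a solution, making all inequalities weak replaces its solution set by its closure, so (5.6) remains valid. By the affine form of Farkas' lemma, the left side of (5.6) is a nonnegative combination of the $r+2n$ slacks and the constant one. Evaluate these identities at one solution with $\omega=(1-\sigma)\omega^f$ for each $f$. This gives $\operatorname{rk}_+(Z^\sigma)\le r+2n+1$. Since $K=2n+4$, the theorem follows. ∎

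## 6 A Complexity Dichotomy for Bound Constraints

Now let $\mathcal P=\mathbb I^N$ with $\mathbb I\ne\mathbb R$. Replacing $\mathbb I$ and $z$ by their negatives does not change the selected indices. We may therefore assume that $\mathbb I$ has a finite left endpoint $a\le0$ and contains a positive number.

The construction of Section 5 violates (1.1), so it need not recover small signals when $a<0$. We use a different mechanism. A coordinate held at a bound cannot absorb its correlation with the residual. Many small contributions can accumulate there and be passed to the outside column.

For $B\in\{0,\pm1\}^{q\times n}$, set $\nu:=nq$ and
$$\operatorname{val}(B):=\max_{s\in\mathcal D}\|(Bs)_+\|_1,\qquad\mathcal D:=\begin{cases}[0,1]^n,&a=0,\\ [-1,1]^n,&a<0.\end{cases}$$
Assume that $\operatorname{val}(B)>0$. Let $\theta\ge1/2$, let $\varepsilon\le1/(16\nu^2)$ be the reciprocal of a positive integer, and put
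$$\ell:=2\varepsilon^{-2},\qquad\gamma:=\varepsilon/(2\theta),\qquad\text{so that }\gamma\varepsilon\ell=1/\theta .$$

Let $\mathcal S$ be the disjoint union of $\mathcal U=\{1,\dots,n\}\times\{1,\dots,\ell^2\}$ and $\mathcal E=\{1,\dots,q\}$. Define a symmetric matrix $M$ and a vector $c$ by
$$M_{\mathcal U\mathcal U}=I,\qquad M_{\mathcal E\mathcal E}=I,\qquad M_{i,(v,l)}=-\frac{\varepsilon}{\ell}B_{iv},\qquad c=-\gamma\mathbf 1_{\mathcal E}.$$
Then $\|M-I\|_2=\varepsilon\|B\|_2\le\varepsilon\nu$ and $\|Mc\|_2\le2\varepsilon\nu$. Lemma 2.2 gives a matrix $A$ with $N=K+1$ such that
$$\delta_{K+1}(A)\le3\varepsilon\nu,\qquad\|A_{\bullet\mathcal S}^\dagger A_{\bullet N}\|_1\le\varepsilon\nu,\qquad w_N=-\gamma\sum_{i\in\mathcal E}w_i.\tag{6.1}$$

**Lemma 6.1.** *Let $z\in\mathcal P$ have support $\mathcal S$, let $\mathcal J\subsetneq\mathcal S$, and put $f:=(M-I)d_{\mathcal S}$. For every $i\in\mathcal S$,*
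$$-W-(f_i)_-\le w_i\le W+(f_i)_+,\qquad|d_i|\le W+|f_i| .$$
*If $a=0$, then also $d_i\ge-|f_i|$.*

*Proof.* We have $w_i=d_i+f_i$. Suppose that $w_i>0$. If $d_i\le0$, then $w_i\le f_i$. If $d_i>0$, then $i\notin\mathcal J$ by Lemma 2.1, so $d_i=z_i\in\mathbb I$. The number $t=\min(d_i,w_i)$ then lies in $\mathbb I$, and $t^2\le2w_it-t^2\le W^2$. Thus $w_i\le W$ or $w_i\le W+f_i$.

This proves the upper bound on $w_i$. The lower bound is symmetric, and subtracting $f_i$ gives the bound on $|d_i|$. Finally, let $a=0$ and $d_i<0$. Then $i\in\mathcal J$, so $w_i\ge0$ and $d_i\ge-f_i$. ∎

**Proposition 6.1.** *The matrix $A$ satisfies $|\theta\,\Lambda(A,\mathcal S)-\operatorname{val}(B)|\le1/4$.*

*Proof.* We first bound $\Lambda$ from above. Fix $z$ and $\mathcal J$, and let $\bar d_v$ be the average of $d_{(v,l)}$ over $l$. Then
$$f_{(v,l)}=-\frac\varepsilon\ell(B^Td_{\mathcal E})_v,\qquad f_{\mathcal E}=-\varepsilon\ell B\bar d.\tag{6.2}$$
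Let $\Delta:=\max(\|d_{\mathcal U}\|_\infty,\|d_{\mathcal E}\|_\infty/\ell)$. By (6.2), both $\|f_{\mathcal U}\|_\infty$ and $\|f_{\mathcal E}\|_\infty/\ell$ are at most $\varepsilon\nu\Delta$. Lemma 6.1 gives $\Delta\le W+\varepsilon\nu\Delta$, so $\Delta\le2W$. A second use of that lemma shows that $\bar d/W$ is within $2\varepsilon\nu$ of $\mathcal D$ in the maximum norm. Consequently,
$$w_N\le\gamma\sum_{i\in\mathcal E}\big(W+(f_i)_-\big)\le\gamma W\Big(q+\varepsilon\ell\big(\operatorname{val}(B)+2\varepsilon\nu^2\big)\Big)\le\frac W\theta\Big(\operatorname{val}(B)+\frac14\Big),$$
where we used $q/(\varepsilon\ell)\le1/8$ and $2\varepsilon\nu^2\le1/8$. If $a=0$, then $\varphi_N(w_N)\le(w_N)_+$. If $a<0$, then $\mathcal D=-\mathcal D$, and the same estimate holds for $-w_N$. The upper bound follows in both cases.

For the lower bound, let $s$ be a vertex of $\mathcal D$ attaining $\operatorname{val}(B)$, and let $\mathcal E_+:=\{i:(Bs)_i>0\}$. Let $\zeta=a/2$ if $a<0$, and let $\zeta$ be any interior point of $\mathbb I$ if $a=0$. Define $z^0$ to equal $a$ on $\mathcal E_+$, $\zeta$ on $\mathcal E\setminus\mathcal E_+$, and zero elsewhere. Set $\mathcal R:=\operatorname{supp}(z^0)$.

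Obtain $z(\tau)$ from $z^0$ by putting $\tau s_v$ in each coordinate $(v,l)$, and then replacing every remaining zero coordinate in $\mathcal S$ by $\tau^2$. For small $\tau>0$, this vector lies in $\mathcal P$ and has support $\mathcal S$.

The columns in $\mathcal E$ are orthonormal. For the signal $z^0$ and any $\mathcal J\subsetneq\mathcal R$, we therefore have $w_i=z_i^0$ on $\mathcal E\setminus\mathcal J$. Thus $\varphi_i(w_i)\ge\|z^0\|_\infty/2$ on $\mathcal R\setminus\mathcal J$, whereas $|w_i|\le(\varepsilon q/\ell)\|z^0\|_\infty<\|z^0\|_\infty/2$ on $\mathcal S\setminus\mathcal R$. By continuity, every internal run for $z(\tau)$ reaches $\mathcal J=\mathcal R$ when $\tau$ is small.

At this index set, $x^{\mathcal R}_i$ for $i\in\mathcal R$ is the point of $\mathbb I$ nearest to
$$A_{\bullet i}^Ty=z^0_i-\tau\varepsilon\ell(Bs)_i+O(\tau^2).$$
We distinguish two kinds of indices in $\mathcal E$.

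- If $i\notin\mathcal E_+$, then $z_i^0$ is interior to $\mathbb I$. Hence $w_i=0$ and $|d_i|\le\tau\varepsilon\ell n+O(\tau^2)$.
- If $i\in\mathcal E_+$, then $x^{\mathcal R}_i=a$. This follows from the formula above when $a<0$, and from $i\notin\mathcal R$ when $a=0$. Hence $d_i=O(\tau^2)$ and $w_i=-\tau\varepsilon\ell(Bs)_i+O(\tau^2)<0$.

It follows that $w_N=\tau\operatorname{val}(B)/\theta+O(\tau^2)$. This number is positive and lies in $\mathbb I$ for small $\tau$, so $\varphi_N(w_N)=w_N$. Indices in $\mathcal E\setminus\mathcal R$ exist only when $a=0$, and they have $\varphi_i(w_i)=0$. By (6.2),
$$W\le\|w_{\mathcal U}\|_\infty\le\tau(1+\varepsilon^2\nu)+O(\tau^2).$$
Letting $\tau\downarrow0$ and using $\operatorname{val}(B)\le\nu$, we obtain $\theta\Lambda\ge\operatorname{val}(B)/(1+\varepsilon^2\nu)\ge\operatorname{val}(B)-1/4$. ∎

**Theorem 6.1.** *Fix a closed interval $\mathbb I\neq\{0\}$ containing zero and a number $\eta>0$. Consider the problem of deciding, given $A$ and $\mathcal S$, whether exact recovery for $\mathcal S$ holds on $\mathbb I^N$.*

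(i) *If $\mathbb I=\mathbb R$, the problem is solvable in polynomial time.*

(ii) *If $\mathbb I\ne\mathbb R$, the problem is coNP-hard, even under the restrictions*
$$N=K+1,\qquad\delta_{K+1}(A)\le\eta,\qquad\|A_{\bullet\mathcal S}^\dagger A_{\bullet N}\|_1\le\eta .$$

(iii) *If zero is an endpoint of $\mathbb I$, then under the same restrictions it is NP-hard to distinguish $\Lambda(A,\mathcal S)\ge K^{1/70}$ from $\Lambda(A,\mathcal S)\le K^{-1/70}$.*

*Proof.* Statement (i) follows from Theorem 3.1. For the other statements, take $\varepsilon=1/(16\nu^2\lceil1/\eta\rceil)$. The construction takes polynomial time, and (6.1) gives the stated restrictions.

(ii) Let a graph $G$ with $n$ vertices and at least one edge be given, together with an integer $k\ge1$.

If $a=0$, let $B$ be the identity minus the adjacency matrix, and let $\theta=k-\frac12$. By convexity and (5.1), $\operatorname{val}(B)=\alpha(G)$. Proposition 6.1 gives $\Lambda>1$ if $\alpha(G)\ge k$, and $\Lambda<1$ otherwise.

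If $a<0$, let $B$ have the two rows $\pm(\mathbf e_u-\mathbf e_v)^T$ for each edge $uv$, and let $\theta=2k-1$. Then $\|(Bs)_+\|_1=\sum_{uv}|s_u-s_v|$, so $\operatorname{val}(B)$ is twice the size of a maximum cut. Hence $\Lambda>1$ if $G$ has a cut of size at least $k$, and $\Lambda<1$ otherwise. Both graph problems are NP-complete [5].

(iii) It is NP-hard to distinguish $\alpha(G)\ge n^{3/4}$ from $\alpha(G)\le n^{1/4}$ [7, 18]. Use the first matrix $B$ above with $\theta=\lceil\sqrt n\rceil$. Proposition 6.1 gives $\Lambda\ge n^{1/4}/4$ in the first case and $\Lambda\le2n^{-1/4}$ in the second. Here $\nu=n^2$ and $\ell=O(n^8)$, so $K=n\ell^2+n=O(n^{17})$. Since $17/70<1/4$, the claim follows for large $n$. ∎

**Remark 6.1.** For $\eta<1$, OMP recovers every vector with support $\mathcal S$ on all instances in (ii). Any failure there is thus caused by enforcing a constraint that the signal satisfies. By (iii), unless P = NP, every sufficient condition on the orthant that can be checked in polynomial time rejects some instances with $\Lambda\le K^{-1/70}$.

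## 7 Conclusions

We characterized exact recovery for a fixed support on $\mathbb R^N$, and hereditary recovery on all products of lines and half-lines. Among the boxes $\mathbb I^N$ with $0\in\mathbb I\neq\{0\}$, only the unconstrained one admits an exact recovery condition that can be checked in polynomial time, unless P = NP. On the nonnegative orthant, hardness begins just above the restricted isometry bound $1/\sqrt{K+1}$, and exact linear conditions can require nearly exponential size. It remains open whether the polynomial gap in Theorem 6.1(iii) holds when zero is interior to $\mathbb I$, and which CP admissible sets other than boxes admit an efficient test.
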